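\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Ent}{Ent}

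\title{Multiscale Variance Reduction for Langevin Dynamics:\\
Sharp Dependence on the Data Size and the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling from $\nu\propto\e^{-\gamma F}$ on $\R^d$, where $F$ is an average of $n$ functions that are $L$-smooth and $\nu$ satisfies a Log-Sobolev inequality with constant $\alpha$. Let $\kappa=\gamma L/\alpha$. Kinoshita and Suzuki showed that $\tilde O((n+dn^{1/2}/\epsilon)\kappa^2)$ component gradients suffice for accuracy $\epsilon$ in KL-divergence. Chen, Chewi, Daskalakis and Rakhlin later obtained $\tilde O(n+\kappa(n^{1/2}d^{1/2}+n^{2/3}d^{1/3}))$ in total variation. We construct a variance reduced Langevin algorithm that reaches accuracy $\epsilon$ in KL-divergence with
\[
\tilde O\big(n+\kappa(n^{1/2}d^{1/4}+d^{1/2})\big)
\]
component gradients in expectation. The dependence on $1/\epsilon$ is polylogarithmic, and no warm start is needed. We also prove a lower bound of $\Omega(n+\kappa n^{1/2}/\log^2(2\kappa))$ for every $d\ge2$. In each fixed dimension $d\ge 2$, the gradient complexity is therefore $n+\kappa\sqrt n$ up to logarithmic factors. An application to non-convex optimization follows.
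\end{abstract}

\section{Introduction}

\subsection{Background and Organization}

Many target distributions in statistics have the form $\nu\propto\e^{-\gamma F}$, where $F=\frac1n\sum_{i=1}^nf_i$ has one term per observation. The cost of a sampler is then measured by its \emph{gradient complexity}, the number of component gradients $\nabla f_i$ that it evaluates. We study this cost when each $f_i$ is $L$-smooth and $\nu$ satisfies a Log-Sobolev inequality (LSI) with constant $\alpha$. No convexity is assumed. We call $\kappa=\gamma L/\alpha$ the condition number.

With full gradients, Langevin Monte Carlo reaches accuracy $\epsilon$ in Kullback--Leibler (KL) divergence at cost $\tilde O(nd\kappa^2/\epsilon)$ \citep{VW19}. Minibatches were brought to Langevin dynamics by \citet{WT11}, and variance reduction by \citet{Dub16}. Our starting point is the main theorem of \citet{KS22}, which gives the gradient complexity $\tilde O((n+dn^{1/2}/\epsilon)\kappa^2)$ for the variance reduced algorithms SVRG-LD and SARAH-LD.

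The best finite-sum bound under LSI that we know of is due to \citet[Theorem 3.6]{CCDRb}. They combine the proximal sampler with rejection sampling based on stochastic gradients, and obtain
\[
\tilde O\big(n+\kappa(n^{1/2}d^{1/2}+n^{2/3}d^{1/3})\big)
\]
in total variation (TV), with polylogarithmic dependence on the accuracy. For strongly log-concave targets, this result and that of \citet{LST21} together give $\tilde O(n+\kappa\sqrt{nd})$. \citet{CCDRb} ask what the optimal finite-sum complexity is.

The quantity $\sqrt{nd}$ has a simple origin. Suppose that a full gradient is computed once every $\tau$ units of diffusion time. In between, the iterate moves by about $\sqrt{d\tau}$, so the covariance of the usual control variate estimator has trace about $d\tau$. Paying this trace per unit time, in addition to $n/\tau$ for the full gradients, costs at least $\sqrt{nd}$. We improve on this balance by paying for an operator norm instead of a trace.

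Section~\ref{s2} describes the algorithm. Section~\ref{s3} states the upper and lower bounds, and Section~\ref{s4} applies the upper bound to optimization. All proofs are in the appendices.

\subsection{Contributions}

\begin{table}[t]
\centering
\caption{Gradient complexity of finite-sum sampling with smooth components. Logarithmic factors are omitted. Rows marked $\ast$ use full gradients, each counted as $n$ queries. The row marked $\dagger$ also uses function values.}
\label{tab}
\smallskip
\small
\begin{tabular}{llll}
\toprule
Reference & Target & Criterion & Gradient complexity\\
\midrule
\citet{VW19}$^\ast$ & LSI & KL & $nd\kappa^2/\epsilon$\\
\citet{CCLZ}$^\ast$ & LSI & TV & $n\kappa d^{1/5}$\\
\citet{LST21}$^\dagger$ & Strongly log-concave & TV & $n+\kappa(n^{1/2}d^{1/2}+d)$\\
\citet{KS22} & LSI & KL & $(n+dn^{1/2}/\epsilon)\kappa^2$\\
\citet{CCDRb} & LSI & TV & $n+\kappa(n^{1/2}d^{1/2}+n^{2/3}d^{1/3})$\\
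\midrule
\textbf{Corollary~\ref{cor}} & LSI & KL & $n+\kappa(n^{1/2}d^{1/4}+d^{1/2})$\\
\textbf{Theorem~\ref{lower}} (lower bound) & LSI, $d\ge2$ & TV, KL & $n+\kappa n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

We introduce Multiscale Variance Reduced Langevin Dynamics (MVR-LD) and prove that its gradient complexity in KL-divergence is $\tilde O(n+\kappa(n^{1/2}d^{1/4}+d^{1/2}))$ under the assumptions of \citet{KS22}. The term $\kappa n^{2/3}d^{1/3}$ of \citet{CCDRb} disappears, and the term $\kappa\sqrt{nd}$ is divided by $d^{1/4}\wedge n^{1/2}$. Table~\ref{tab} gives the comparison.

We then show that every randomized algorithm needs $\Omega(n+\kappa\sqrt n/\log^2(2\kappa))$ queries, already in the plane and from a warm start. Under LSI, this answers the question of \citet{CCDRb} up to logarithmic factors in every fixed dimension $d\ge2$, and up to a further factor $d^{1/4}$ whenever $2\le d\le n^2$.

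\subsection{Other Related Works}

For full gradients, the dependence on $d$ has recently improved a great deal. \citet{CCLZ} obtained $\tilde O(\kappa d^{1/5})$ under LSI. \citet{OAI} obtained a subpolynomial bound for well-conditioned log-concave targets, which \citet{Guo26} extended to LSI and \citet{ZW26} quantified. On the other side, \citet{ZS26} proved that $\Omega(\kappa)$ full gradients are necessary under LSI when $d\gtrsim\log^2\kappa$. A method that sees $F$ only through full gradients thus pays at least about $n\kappa$, which exceeds our bound when $d\ll n^2$ and $\kappa$ is large.

Our algorithm draws on several known ideas. Its Gaussian auxiliary variables come from the proximal sampler \citep{LST21,CCSW22}, and nested reference points were used in optimization by \citet{ZXG18}. Reducing the injected noise to make room for minibatch noise appears in \citet{AKW12} and \citet{DNR23}. Products over a Poisson batch are a standard device in exact simulation \citep{BPRF06} and underlie first-order rejection sampling \citep{CCDRa}. Creating a drift by random sign flips is the mechanism of the Barker proposal \citep{LZ22}. Sampling a Gaussian whose mean is never computed is central to \citet{OAI} and \citet{CCLZ}, who use different constructions. Regression on auxiliary variables with known mean is classical in survey sampling \citep{DS92}.

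The analysis uses the entropy dissipation method of \citet{VW19} and the forward--backward martingale decomposition of \citet{LZ88}, in a discrete form close to that of \citet{NPSS06}. The lower bound hides a constant fraction of the mass in a small region, as \citet{ZS26} do. It spreads this signal over all components by a slightly biased table of signs, as \citet{PTJ26} do for finite-sum optimization.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. For vectors $r_1,\dots,r_n$ we put $\bar r=\frac1n\sum_ir_i$. The projection onto the centered ball of radius $R$ is $\clip_R$. Further, $a\wedge b$ and $a\vee b$ are the minimum and the maximum, and $a_+=a\vee0$. We write $H_\nu(\rho)=\KL(\rho\|\nu)$ and $J_\nu(\rho)=\E_\rho\|\nabla\log(\rho/\nu)\|^2$. The symbols $O$ and $\Omega$ hide universal constants, and $\tilde O$ also hides logarithmic factors.

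\section{Preliminaries}\label{s2}

\subsection{Problem Setting and Reference Dynamics}\label{ss21}

Replacing $f_i(x)$ by $\gamma f_i(x/\sqrt{\gamma L})$ preserves $\kappa$, KL-divergences and query counts. Outside Section~\ref{s4} and Appendices~\ref{appB} and~\ref{appC}, we therefore take $\gamma=L=1$ and $\alpha=1/\kappa$.

Fix scales $s_j=2^js_0$ for $j=0,\dots,K$, and let $\tau=s_K$. To the position $x$ we attach a pair $\theta_j=(y_j,w_j)\in\R^{2d}$ at each \emph{level} $j$. The extended target is
\[
\Pi(\dd x,\dd\theta)=\nu(\dd x)\prod_{j=0}^K\Gamma_j(\dd\theta_j\mid x),
\qquad \Gamma_j(\cdot\mid x)=\cN(x,s_jI)\otimes\cN(x,s_jI).
\]
A \emph{clock} on $[0,T]$ rings at time $0$ and at the points of a Poisson process of rate $1/s_0$. The ring at time $0$ has mark $K$. The other rings have independent marks in $\{0,\dots,K\}$ with $\Pr(\text{mark}\ge j)=2^{-j}$. A ring with mark $k$ \emph{refreshes} the levels $0,\dots,k$. Level $j$ is thus refreshed at rate $1/s_j$.

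In the \emph{reference dynamics}, a refresh of level $j$ at time $t$ redraws $\theta_j$ from $\Gamma_j(\cdot\mid X_t)$. Between rings, $\theta$ is constant and
\begin{equation}\label{ref}
\dd X_t=-\Big(\nabla F(X_t)+\sum_{j=0}^K\frac{2X_t-y_j-w_j}{s_j}\Big)\dd t+\sqrt2\,\dd W_t ,
\end{equation}
where $W$ is a standard Brownian motion. The drift is $\nabla_x\log\Pi$, so both kinds of move preserve $\Pi$.

\subsection{Algorithms}

We take $s_0$ so small that $\nabla F(X_t)$ can be replaced by $\nabla F(y_0)$. Write
\[
\nabla F(y_0)=\sum_{j=0}^KG_j,\qquad G_j=\nabla F(y_j)-\nabla F(y_{j+1})\quad(j<K),\qquad G_K=\nabla F(y_K).
\]
With $u_j=w_j-s_jG_j$, equation \eqref{ref} then becomes
\begin{equation}\label{alg}
\dd X_t=-\sum_{j=0}^K\frac{2X_t-y_j-u_j}{s_j}\,\dd t+\sqrt2\,\dd W_t .
\end{equation}
This is an Ornstein--Uhlenbeck process and can be simulated exactly. It involves $G_j$ only through $u_j$, which should be drawn from $\cN(X_t-s_jG_j,s_jI)$. So we do not need the value of $G_j$. We need one sample from a Gaussian whose mean depends on it.

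The first routine produces such a sample from a minibatch. It uses a logarithmic parameter $\ell\in\mathbb N$ and $\beta=(2\ell)^{-1/2}$. A \emph{Poisson batch of mean $b$} is a list of independent uniform indices in $\{1,\dots,n\}$ whose length is Poisson with mean $b$. We allow $b<1$. In all routines, a vector is evaluated only when its index is drawn.

\begin{algo}[$\mathsf{Gauss}(r;b)$, an approximate draw from $\cN(\bar r,I)$]\label{a1}\leavevmode
\begin{enumerate}
\item Draw a Poisson batch $i_1,\dots,i_N$ of mean $b$ and $\xi\sim\cN(0,I)$. Put $a_k=r_{i_k}/(\beta b)$ and $C=\sum_ka_ka_k^\top$. If $\|C\|>1$, return $\xi$.
\item For each $k$, independently draw $\zeta_k\sim\cN(0,1)$. If it is negative, change its sign with probability $1\wedge\beta|\zeta_k|$.
\item Return $\sum_k\zeta_ka_k+(I-C)^{1/2}\xi$.
\end{enumerate}
\end{algo}

The second routine first regresses its input on \emph{probes} $p_1,\dots,p_n$, which have norm at most $R$ and whose mean $\bar p$ is known.

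\begin{algo}[$\mathsf{Est}(h,p;R,\lambda)$, an approximate draw from $\cN(\bar h,I)$]\label{a2}
Put $b=500\ell\lambda$ and $g_i=\clip_R(h_i)$.
\begin{enumerate}
\item If $\lambda\le1$, set $A=P=0$. Otherwise draw $\lceil b\rceil$ independent uniform indices, let $\hat\E$ be the average over them, and set
\[
A=\hat\E[g_ip_i^\top]\big(\hat\E[p_ip_i^\top]+\lambda I\big)^{-1},\qquad
\hat S=\hat\E[(g_i-Ap_i)(g_i-Ap_i)^\top]+\lambda(I+AA^\top).
\]
In this case $P$ is the orthogonal projection onto the eigenspaces of $\hat S$ with eigenvalue above $6\lambda$.
\item Put $r_i=(I-P)(g_i-Ap_i)$ and $e_i=P(g_i-Ap_i)+h_i-g_i$.
\item Draw a new Poisson batch $\mathcal B$ of mean $b$. Return $A\bar p+\mathsf{Gauss}(r;b)+\frac1b\sum_{i\in\mathcal B}e_i$, with independent randomness in the last two terms.
\end{enumerate}
\end{algo}

Let $t^{(k)}$ be the last time at or before $t$ at which level $k$ is refreshed. A refresh of level $j$ at time $t$ is \emph{regular} if the ring has mark less than $K$ and, for both $k=j+1$ and $k=K$, the interval $(t^{(k)},t]$ contains at most $2^{k-j}\ell$ refreshes of level $j$. This property depends only on the clock.

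\begin{algo}[One round of MVR-LD]\label{a3}
Given $X_0$, draw an independent clock on $[0,T]$. Between rings, follow \eqref{alg}. At a ring at time $t$ with mark $k$, do the following for $j=k,k-1,\dots,0$.
\begin{enumerate}
\item Draw $y_j\sim\cN(X_t,s_jI)$. Define $h_i=\sqrt{s_j}\,(\nabla f_i(y_j)-\nabla f_i(y_{j+1}))$, omitting the second gradient if $j=K$. Thus $\bar h=\sqrt{s_j}\,G_j$.
\item If the refresh is regular, let $v=\mathsf{Est}(h,p^{(j)};R_j,\lambda_j)$. Otherwise evaluate every $h_i$ and draw $v\sim\cN(\bar h,I)$. Set $u_j=X_t-\sqrt{s_j}\,v$.
\item If $k=K$ and $j<K$, renew the probes by setting $p^{(j)}_i=\clip_{R_j}(h_i)$. Store their mean and the pair $(y_j,y_{j+1})$, from which any probe can be recomputed with two gradients.
\end{enumerate}
Return $X_T$.
\end{algo}

MVR-LD repeats this round, starting each round from the output of the previous one. We write $\rho_0$ for the initial law and $\rho_k$ for the law after $k$ rounds.

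\subsection{Assumptions}

\begin{assumption}\label{as1}
Each $f_i$ is differentiable and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
The target satisfies LSI with constant $\alpha$, that is, $H_\nu(\rho)\le J_\nu(\rho)/(2\alpha)$ for every probability density $\rho$.
\end{assumption}

These are the assumptions of \citet{KS22}, without higher differentiability. They imply $\kappa\ge1$ \citep{VW19}. Given $\epsilon\in(0,1]$ and $\tau\in[1,\kappa]$, we use the parameters
\begin{equation}\label{par}
\begin{gathered}
\ell=\lceil C_0\log(2d\kappa/\epsilon)\rceil,\qquad T=4\ell\kappa,\qquad
K=\lceil\log_2(500Td\tau/\epsilon)\rceil,\qquad s_0=2^{-K}\tau,\\
R_*=14\ell\sqrt d,\qquad \lambda_*=100\ell R_*\tau,\qquad R_j=R_*s_j,\qquad\lambda_j=\lambda_*s_j .
\end{gathered}
\end{equation}
Here $C_0$ is a universal constant, large enough that
\begin{equation}\label{ell}
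\ell\ge100\qquad\text{and}\qquad \max\{d,\ 1/\epsilon,\ 1+T/s_0,\ 500\ell\lambda_*\tau\}\le\e^{\ell/20}.
\end{equation}
Such a constant exists because the maximum is bounded by a fixed polynomial in $\ell,d,\kappa$ and $1/\epsilon$. Since $2^K\le T/s_0$, condition \eqref{ell} gives $2K+4\le\ell$.

\section{Main Results}\label{s3}

The results of this section are proved in Appendices~\ref{appA} and~\ref{appB}.

\subsection{Convergence of MVR-LD}

\begin{theorem}\label{upper}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold. Let $\epsilon\in(0,1]$ and $\tau\in[1,\kappa]$, and choose the parameters by \eqref{par}. Then, for all $k\ge1$,
\[
H_\nu(\rho_k)\le2^{-k}H_\nu(\rho_0)+\frac\epsilon2 .
\]
Each round uses $O(\ell^2n\kappa/\tau+\ell^5\kappa\tau\sqrt d)$ component gradients in expectation.
\end{theorem}

Balancing the two costs gives our main bound.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{upper}, let $H_0\ge H_\nu(\rho_0)\vee1$ and $\tau=(n^{1/2}d^{-1/4}\wedge\kappa)\vee1$. After $k=\lceil\log_2(2H_0/\epsilon)\rceil$ rounds we have $H_\nu(\rho_k)\le\epsilon$. The expected gradient complexity is
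\[
O\Big(\big(n+\kappa(n^{1/2}d^{1/4}+d^{1/2})\big)\log^5\frac{2d\kappa}\epsilon\,\log\frac{2H_0}\epsilon\Big).
\]
For $d\le n^2$ this is $\tilde O(n+\kappa n^{1/2}d^{1/4})$.
\end{corollary}

Any point $x_0$ can serve for initialization. For $\rho_0=\cN(x_0,I)$ and $\xi\sim\cN(0,I)$, LSI and smoothness give
\[
H_\nu(\rho_0)\le\frac\kappa2\E\|\nabla F(x_0+\xi)-\xi\|^2\le\kappa(\|\nabla F(x_0)\|^2+4d),
\]
so one full gradient yields a valid $H_0$. By the inequalities of Pinsker and Talagrand, Corollary~\ref{cor} also gives guarantees in TV and in the $2$-Wasserstein distance, with the same polynomial factors.

\paragraph{Proof Sketch}
There are four steps, and we ignore logarithmic factors in describing them.

First, $\mathsf{Gauss}$ is almost exact once $b$ exceeds both $\max_i\|r_i\|$ and the operator norm of $\frac1n\sum_ir_ir_i^\top$ (Lemma~\ref{gauss}). The trace of that matrix plays no role.

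Second, the operator norm can be as large as the trace, for example when $f_i=\pm\|x\|^2/2$. Regression on the probes reduces it to $O(\lambda)$ if the Gram matrices $(\langle g_i,g_{i'}\rangle)$ and $(\langle p_i,p_{i'}\rangle)$ agree entrywise up to $\lambda$ (Lemma~\ref{est}). The vectors $g_i$ and $p_i$ themselves need not be close.

Third, Gram entries do move slowly, because they are scalar Lipschitz functions of the state of a reversible process (Lemma~\ref{fluct}). At level $j$ they change by about $s_j\tau\sqrt d$ at most between two renewals of the probes. Each level therefore costs $\tau\sqrt d$ per unit time instead of $\tau d$.

Fourth, the algorithm is not stationary, so we transfer the last estimate to it by a change of measure on path space. The total error of a round is at most a small fraction of the initial KL-divergence, plus $O(\epsilon)$ (Lemma~\ref{error}). The auxiliary variables slow the dissipation of entropy only by a factor $O(K)$ (Lemma~\ref{diss}), so each round halves the KL-divergence up to $O(\epsilon)$.

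\subsection{Lower Bound}

A query now consists of a pair $(i,x)$ and returns both $f_i(x)$ and $\nabla f_i(x)$. Algorithms may be adaptive and randomized, and their computation is unrestricted.

\begin{theorem}\label{lower}
There is a universal $c>0$ such that the following holds for all $n\ge1$, $d\ge2$ and $\kappa\ge1$. Suppose that an algorithm returns a sample within TV distance $1/10$ of $\nu$ on every instance satisfying Assumptions~\ref{as1} and~\ref{as2} with $\gamma L/\alpha\le\kappa$. Then, on some such instance, its expected number of queries is at least
\[
c\Big(n+\frac{\kappa\sqrt n}{\log^2(2\kappa)}\Big).
\]
This remains true if the algorithm is given a Gaussian law $\rho_0$ with $H_\nu(\rho_0)\le3$.
\end{theorem}

By Pinsker's inequality, the bound also applies to accuracy $1/50$ in KL-divergence. Since it holds for $d=2$, the exponents of $n$ and $\kappa$ in $n+\kappa\sqrt n$ cannot be lowered even at the price of an arbitrary factor depending on $d$.

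\section{An Application to Non-Convex Optimization}\label{s4}

We return to general $\gamma$ and $L$, and let $F^*=\inf F$. The proof of the next result is in Appendix~\ref{appC}.

\begin{theorem}\label{opt}
Suppose that Assumptions~\ref{as1} and~\ref{as2} hold and that $\E_\nu F-F^*\le\epsilon/4$. Run MVR-LD as in Corollary~\ref{cor}, with accuracy $1\wedge\frac{\alpha\epsilon}{4L}$. Its output $X$ satisfies $\E F(X)-F^*\le\epsilon$, and its expected gradient complexity is
\[
\tilde O\Big(n+\frac{\gamma L}\alpha\big(n^{1/2}d^{1/4}+d^{1/2}\big)\Big).
\]
\end{theorem}

For dissipative $F$, the condition on $\E_\nu F$ holds once $\gamma$ is large enough \citep[Proposition 11]{RRT17}. At the same temperature, \citet[Theorem 3]{KS22} need $\tilde O((n+n^{1/2}dL/(\alpha\epsilon))\gamma^2L^2/\alpha^2)$ gradients. The power of $1/\alpha$ thus drops from three to one, which matters because $1/\alpha$ can be exponential in $\gamma$.

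They also consider a weak Morse setting in which $1/\alpha$ grows linearly in $\gamma$. Whenever that growth holds, and all parameters other than $n,\gamma,\epsilon$ are fixed, their bound is $\tilde O(n\gamma^4+n^{1/2}\gamma^5/\epsilon)$ and ours is $\tilde O(n+n^{1/2}\gamma^2)$.

\section{Discussion and Conclusion}

Our results have three limitations. The upper and lower bounds do not match in $d$, and we do not know whether the factor $d^{1/4}$ is needed. When $d$ is much larger than $n^2$, the full-gradient methods cited above can be cheaper than MVR-LD. Finally, the polylogarithmic dependence on $1/\epsilon$ concerns gradient evaluations. A direct implementation also processes polynomially many rings, most of which make no query, so its arithmetic cost is polynomial in $n,d,\kappa,1/\epsilon$ and $\log H_0$. We have not optimized the constants or the logarithms, and we make no claim about practical performance.

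In summary, under smoothness and LSI the gradient complexity of finite-sum sampling is $n+\kappa\sqrt n$, up to logarithms, in every fixed dimension $d\ge2$. For $d\le n^2$, the dimension costs at most an additional factor $d^{1/4}$.

\appendix

\section{Proof of Theorem \ref{upper} and Corollary \ref{cor}}\label{appA}

\subsection{Preparation for the Proof}

Besides convexity, the chain rule and data processing for KL-divergence, we use three standard facts.

\emph{Entropy inequality.} For probability measures $Q$ and $Q'$, we have $\E_QZ\le\KL(Q\|Q')+\log\E_{Q'}\e^Z$. For linear $Z$ this yields
\begin{equation}\label{mean}
\|\E_\mu z-m\|^2\le2\,\KL(\mu\|\cN(m,I)).
\end{equation}
Replacing $m$ by $m'$ adds $\langle\E_\mu z-m,m-m'\rangle+\frac12\|m-m'\|^2$ to this divergence. Hence
\begin{equation}\label{shift}
\KL(\mu\|\cN(m',I))\le2\,\KL(\mu\|\cN(m,I))+\|m-m'\|^2 .
\end{equation}

\emph{Gaussian concentration.} If $\phi$ is $c$-Lipschitz and $\xi$ is standard Gaussian, then $Z=\phi(\xi)-\E\phi(\xi)$ is $c^2$-subgaussian, meaning that $\E\e^{aZ}\le\e^{a^2c^2/2}$ for all $a\in\R$.

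\emph{Matrix Chernoff bounds} \citep[Lemmas 3.4 and 5.8, Theorem 1.1]{Tro12}. Let $Y_1,\dots,Y_q$ be i.i.d.\ positive semidefinite $D\times D$ matrices. If $Y_1\preceq I$, then
\begin{equation}\label{ch1}
\E\tr\exp\Big(\sum_kY_k\Big)\le D\exp\big((\e-1)q\|\E Y_1\|\big).
\end{equation}
If $Y_1\preceq cI$ and $\E Y_1=I$, then
\begin{equation}\label{ch2}
\Pr\Big(\Big\|\frac1q\sum_kY_k-I\Big\|>\frac12\Big)\le2D\e^{-q/(10c)}.
\end{equation}

\begin{lemma}\label{gauss}
Let $\ell\ge100$ and $b\vee d\le\e^{\ell/20}$, and let $\mu$ be the law of $\mathsf{Gauss}(r;b)$.
\begin{enumerate}
\item[(i)] We always have $\KL(\mu\|\cN(\bar r,I))\le2b+\|\bar r\|^2$.
\item[(ii)] If $\max_i\|r_i\|$ and $\|\frac1n\sum_ir_ir_i^\top\|$ are both at most $b/(40\ell)$, then $\KL(\mu\|\cN(\bar r,I))\le\e^{-\ell/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. Each $\zeta_k$ has density $\hat\sigma(z)=(1+\clip_1(\beta z))\varphi(z)\le2\varphi(z)$. If the $\zeta_k$ were standard normal, the output would have law $\cN(0,I)$ for every batch. Therefore $\mu\le\E[2^N]\,\cN(0,I)=\e^b\cN(0,I)$ as measures. The density $f=\dd\mu/\dd\cN(\bar r,I)$ thus satisfies
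\begin{equation}\label{chi}
\int f^2\,\dd\cN(\bar r,I)\le\e^{2b+\|\bar r\|^2},
\end{equation}
and (i) follows from Jensen's inequality. We prove (ii) in three steps.

\emph{Step 1: $C$ is small.} Let $Y_k=4\ell a_ka_k^\top=8\ell^2r_{i_k}r_{i_k}^\top/b^2$. Then $Y_k\preceq I$, and $y=\|\E Y_1\|$ satisfies $y\le1\wedge\frac\ell{5b}$. Apply \eqref{ch1} given $N$, and use $\e^{(\e-1)y}-1\le5y$ on $[0,1]$. This gives $\E\tr\e^{4\ell C}\le d\e^{5by}\le d\e^\ell$, so
\begin{equation}\label{Csmall}
\Pr(\|C\|>1/2)\le d\e^{-\ell}.
\end{equation}

\emph{Step 2: a bound in TV.} Let the indices of the batch arrive as a Poisson process $(N_t)_{0\le t\le1}$ of rate $b$, and put $C_t=\sum_{k\le N_t}a_ka_k^\top$. Let $t_*$ be the first time at which $\|C_t\|>1/2$, or $1$ if there is none. Since $\|a_k\|^2\le1/(4\ell)$, we have $C_{t_*}\preceq I$. Define
\[
Z_*=(1-t_*)\bar r+\sum_{k\le N_{t_*}}\zeta_ka_k+(I-C_{t_*})^{1/2}\xi .
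\]
This vector equals the output of the routine when $\|C\|\le1/2$.

Condition on the arrivals, and replace the density $\hat\sigma$ of each $\zeta_k$ by the signed density $\sigma(z)=(1+\beta z)\varphi(z)$. The Fourier transform of $\sigma$ at $a$ is $(1+\ii\beta a)\e^{-a^2/2}$. The conditional law of $Z_*$ therefore becomes a signed measure whose Fourier transform at $\eta\in\R^d$ is $\e^{-\|\eta\|^2/2}M_{t_*}$, where
\[
M_t=\e^{\ii(1-t)\langle\eta,\bar r\rangle}\prod_{k\le N_t}\Big(1+\frac{\ii\langle\eta,r_{i_k}\rangle}b\Big).
\]
The product has independent multiplicative increments and mean $\e^{\ii t\langle\eta,\bar r\rangle}$. So $M_t$ is a martingale. It is dominated by the integrable variable $(1+\|\eta\|\max_i\|r_i\|/b)^{N_1}$, and optional stopping gives $\E M_{t_*}=\e^{\ii\langle\eta,\bar r\rangle}$. The average of the signed measures is thus exactly $\cN(\bar r,I)$.

To bound the effect of the replacement, note that
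\[
\|\sigma-\hat\sigma\|_{L^1}=\int(\beta|z|-1)_+\varphi(z)\,\dd z\le2\beta\varphi(1/\beta)\le\e^{-\ell}.
\]
Hence $\|\sigma^{\otimes q}-\hat\sigma^{\otimes q}\|_{L^1}\le(1+\e^{-\ell})^q-1$. For $q=N_{t_*}\le N_1$, the mean of this bound is at most $\exp(b\e^{-\ell})-1\le2b\e^{-\ell}$. Together with \eqref{Csmall}, this shows that the TV distance $\delta$ between $\mu$ and $\cN(\bar r,I)$ is at most $(b+d)\e^{-\ell}$.

\emph{Step 3: a bound in KL.} We may assume $\delta>0$. Use
\[
f\log f-f+1\le(1-f)_++(f-1)_+\log f .
\]
Both $(1-f)_+$ and $(f-1)_+$ integrate to $\delta$ under $\cN(\bar r,I)$. Also $\|\bar r\|^2\le\|\frac1n\sum_ir_ir_i^\top\|\le b$. Jensen's inequality for the probability density $(f-1)_+/\delta$ and \eqref{chi} give
\[
\KL(\mu\|\cN(\bar r,I))\le\delta\Big(1+3b+\log\frac1\delta\Big)\le(2+3b)\sqrt\delta\le(2+3b)\sqrt{b+d}\,\e^{-\ell/2}\le\e^{-\ell/3}.\qedhere
\]
\end{proof}

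The next bound holds for all inputs. This is needed because the algorithm may start far from equilibrium.

\begin{lemma}\label{est}
Let $0<R\le\lambda$, $\max_i\|p_i\|\le R$, $\ell\ge100$ and $b\vee d\le\e^{\ell/20}$, where $b=500\ell\lambda$. Put
\[
\cG=\frac1{n^2}\sum_{i,i'}\big(|\langle g_i,g_{i'}\rangle-\langle p_i,p_{i'}\rangle|-\lambda\big)_+^2,
\qquad \cC=\max_i(\|h_i\|-R)_+^2 .
\]
Then $\mathsf{Est}(h,p;R,\lambda)$ draws at most $4b$ indices in expectation, and its law $\mu$ satisfies
\[
\KL(\mu\|\cN(\bar h,I))\le\e^{-\ell/4}+\frac{24}{b\lambda}\cG+\frac2b\cC .
\]
\end{lemma}

\begin{proof}
The two Poisson batches contain $2b$ indices on average. The regression sample is drawn only if $\lambda>1$, in which case its size is at most $2b$. This proves the count.

Condition on the regression sample. We have $\bar h=A\bar p+\bar r+\bar e$. The Poisson average of the $e_i$ has mean $\bar e$ and mean squared deviation $\frac1{bn}\sum_i\|e_i\|^2$. By convexity and \eqref{shift}, the conditional divergence from $\cN(\bar h,I)$ is at most
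\begin{equation}\label{three}
2\,\KL\big(\mathsf{Gauss}(r;b)\,\|\,\cN(\bar r,I)\big)+\frac2{bn}\sum_i\|P(g_i-Ap_i)\|^2+\frac2b\cC .
\end{equation}
If $\lambda\le1$, then $P=0$, $\|r_i\|\le\lambda$ and $\|\frac1n\sum_ir_ir_i^\top\|\le\lambda^2\le\lambda$. Lemma~\ref{gauss}(ii) then finishes the proof. From now on let $\lambda>1$.

Let $z_i=(g_i,p_i)\in\R^{2d}$, $M=\frac1n\sum_iz_iz_i^\top+\lambda I$ and $\hat M=\hat\E[z_iz_i^\top]+\lambda I$. For a $d\times d$ matrix $B$, put
\[
S(B)=(I,-B)M(I,-B)^\top,\qquad \hat S(B)=(I,-B)\hat M(I,-B)^\top .
\]
Completing the square shows that $\hat S=\hat S(A)\preceq\hat S(B)$ for every $B$. The matrices $M^{-1/2}(z_iz_i^\top+\lambda I)M^{-1/2}$ have mean $I$ and norm at most $1+2R^2/\lambda\le3\lambda$. By \eqref{ch2}, the event
\begin{equation}\label{good}
\tfrac12M\preceq\hat M\preceq\tfrac32M
\end{equation}
fails with probability at most $4d\e^{-\ell}$.

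Suppose that \eqref{good} holds. Since $(I-P)\hat S(I-P)\preceq6\lambda I$ and $S(A)\preceq2\hat S$, we have $\|\frac1n\sum_ir_ir_i^\top\|\le12\lambda$. Since $\lambda AA^\top\preceq\hat S$, we also have $\|(I-P)A\|\le\sqrt6$, and so $\|r_i\|\le4\lambda$. As $b/(40\ell)=12.5\lambda$, Lemma~\ref{gauss}(ii) bounds the first term of \eqref{three} by $2\e^{-\ell/3}$.

For the second term, let $D_g$ and $D_p$ be the $d\times n$ matrices with columns $g_i/\sqrt n$ and $p_i/\sqrt n$. Put
\[
\Delta=D_g^\top D_g-D_p^\top D_p,\qquad Q=(I+D_p^\top D_p/\lambda)^{-1/2},\qquad A_*=D_gD_p^\top(D_pD_p^\top+\lambda I)^{-1}.
\]
The Woodbury identity gives $S(A_*)=\lambda I+D_gQ^2D_g^\top$. The matrix $D_gQ^2D_g^\top$ has the same nonzero eigenvalues as
\[
QD_g^\top D_gQ=QD_p^\top D_pQ+Q\Delta Q\preceq\lambda I+Q\Delta Q .
\]
Let $\sigma_a$ and $\hat\sigma_a$ be the eigenvalues of $S(A_*)$ and $\hat S$ in decreasing order. Since $\|Q\|\le1$, monotonicity of eigenvalues gives
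\[
\sum_a(\sigma_a-2\lambda)_+^2\le\|\Delta\|_{\mathrm F}^2 .
\]
Moreover, $\hat S\preceq\hat S(A_*)\preceq\frac32S(A_*)$. Thus $\hat\sigma_a>6\lambda$ implies $\sigma_a-2\lambda\ge\hat\sigma_a/3>2\lambda$. If $P\ne0$, it follows that $\|\Delta\|_{\mathrm F}>2\lambda$. Minkowski's inequality gives $\|\Delta\|_{\mathrm F}\le\lambda+\sqrt{\cG}$, and so $\|\Delta\|_{\mathrm F}^2\le4\cG$. In this case
\[
\frac1n\sum_i\|P(g_i-Ap_i)\|^2\le\tr(PS(A))\le2\sum_{\hat\sigma_a>6\lambda}\hat\sigma_a
\le\frac1{3\lambda}\sum_{\hat\sigma_a>6\lambda}\hat\sigma_a^2\le\frac3\lambda\|\Delta\|_{\mathrm F}^2\le\frac{12}\lambda\cG .
\]
If $P=0$, the left side vanishes. So the second term of \eqref{three} is at most $24\cG/(b\lambda)$.

Suppose now that \eqref{good} fails. From $\lambda(I+AA^\top)\preceq\hat S(0)\preceq(R^2+\lambda)I$ we get $\|A\|^2\le\lambda$. Hence $\|g_i-Ap_i\|^2\le4\lambda^3\le b^3$. By Lemma~\ref{gauss}(i), the first two terms of \eqref{three} sum to at most $8b^3$. Average over the regression sample, using convexity and $2\e^{-\ell/3}+32db^3\e^{-\ell}\le\e^{-\ell/4}$.
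\end{proof}

Now fix a realization of the clock, and from here on let $N$ denote its number of rings. Let $\bP$ be the law of the path $\omega_t=(X_t,\theta(t))$, $0\le t\le T$, under the reference dynamics with $\omega_0\sim\Pi$. Paths are right-continuous. Under $\bP$, both $\omega_t$ and $\omega_{t-}$ have law $\Pi$ for all $t>0$.

\begin{lemma}\label{fluct}
Let $j<k\le K$, $m\in\mathbb N$ and $r>0$. Let $\phi$ be a real function of $(y_j,y_{j+1})$ that is $c$-Lipschitz in the variables $(y_j/\sqrt{s_j},\,y_{j+1}/\sqrt{s_{j+1}})$. Put
\[
\Xi=\sum_t\big(|\phi(\omega_t)-\phi(\omega_{t^{(k)}})|-r\big)_+^2,
\]
where the sum is over the refresh times $t$ of level $j$ for which $(t^{(k)},t]$ contains at most $m$ refreshes of level $j$. Then every path law $\bQ$ satisfies
\[
\E_{\bQ}\Xi\le16c^2m^2\Big(\KL(\bQ\|\bP)+2N\e^{-r^2/(8c^2m)}\Big).
\]
\end{lemma}

\begin{proof}
By scaling, take $c=1$. We work under $\bP$. Consider a ring at time $t>0$ that refreshes level $j$. Let $\chi_t$ consist of $X_t$ and the levels that are not refreshed. Let $\bar\phi(\chi_t)$ be the average of $\phi$ when the refreshed levels are drawn from their kernels $\Gamma_{j'}(\cdot\mid X_t)$. Put
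\[
\delta_t^+=\phi(\omega_t)-\bar\phi(\chi_t),\qquad \delta_t^-=\phi(\omega_{t-})-\bar\phi(\chi_t).
\]
Given the path on $[0,t)$, the new values of the refreshed levels follow these Gaussian kernels. So $\delta_t^+$ is conditionally $1$-subgaussian. Given $\chi_t$, the old values follow the same kernels, because $\omega_{t-}\sim\Pi$. They are also conditionally independent of the path on $[t,T]$, because the reference dynamics discards them. So $\delta_t^-$ is $1$-subgaussian given the path on $[t,T]$.

Group the terms of $\Xi$ into at most $N$ blocks according to the value of $t^{(k)}$. A block consists of consecutive refresh times $t_0<t_1<\dots<t_{m'}$ of level $j$, with $t_0=t^{(k)}$ and $m'\le m$. Blocks with $m'=0$ contribute nothing. The value of $\phi$ changes only when level $j$ is refreshed, so
\[
\phi(\omega_{t_q})-\phi(\omega_{t_0})=U_q^+-U_q^-,\qquad U_q^\pm=\sum_{a=1}^q\delta^\pm_{t_a}.
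\]
By successive conditioning, $U_q^+$ is $m$-subgaussian given the path on $[0,t_1)$, and $U_q^-$ is $m$-subgaussian given the path on $[t_{m'},T]$.

An $m$-subgaussian variable $U$ satisfies $\Pr((|U|-r/2)_+^2>z)\le2\e^{-r^2/(8m)}\e^{-z/(2m)}$ for $z\ge0$. Integrating this tail gives
\[
\E\exp\Big(\frac{(|U|-r/2)_+^2}{4m}\Big)\le\vartheta,\qquad\vartheta=1+2\e^{-r^2/(8m)} .
\]
By Jensen's inequality, $\exp(\frac1{4m^2}\sum_{q=1}^{m'}(|U_q^\pm|-r/2)_+^2)$ has conditional mean at most $\vartheta$, with the conditioning described above.

Let $\Xi^\pm$ be the sum of $(|U_q^\pm|-r/2)_+^2$ over all blocks and all $q$. The path on $[0,t_1)$ determines the terms of $\Xi^+$ from earlier blocks. The path on $[t_{m'},T]$ determines the terms of $\Xi^-$ from later blocks. Conditioning block by block therefore gives $\E\exp(\Xi^\pm/(4m^2))\le\vartheta^N$. Since $\Xi\le2\Xi^++2\Xi^-$, the Cauchy--Schwarz inequality yields $\E_{\bP}\exp(\Xi/(16m^2))\le\vartheta^N$. The entropy inequality concludes the proof.
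\end{proof}

\subsection{Main Proof}

Consider one round whose input has KL-divergence $H<\infty$ from $\nu$. For the analysis, define $w_j=u_j+s_jG_j$. Level $j$ is refreshed whenever level $j+1$ is, so $w_j$ changes only at refreshes of level $j$. At such a refresh,
\begin{equation}\label{wv}
w_j=X_t-\sqrt{s_j}\,(v-\bar h).
\end{equation}
Given the clock, let $\bQ$ be the law of the path $\omega_t=(X_t,(y_j,w_j)_j)$ under Algorithm~\ref{a3}. At a refresh of level $j$ at time $t$, let $\mathrm{err}_j(t)$ be the divergence from $\cN(\bar h,I)$ of the law of $v$, given everything generated before the call that produces $v$. It vanishes unless the refresh is regular. Define
\[
\cE=\int_0^T\E_{\bQ}\|X_t-y_0(t)\|^2\,\dd t+\sum_{t,j}\E_{\bQ}\,\mathrm{err}_j(t).
\]
This is a function of the clock. We write $\E_{\mathrm{cl}}$ for the average over the clock.

\begin{lemma}\label{error}
For almost every clock, $\cE<\infty$ and $\KL(\bQ\|\bP)\le H+\cE$. Moreover, $\E_{\mathrm{cl}}\,\cE\le(H+\epsilon)/99$.
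\end{lemma}

\begin{proof}
\emph{Finiteness.} LSI gives $\nu$ a Gaussian tail, so $H<\infty$ and the entropy inequality imply $\E\|X_0\|^2<\infty$. By Lemma~\ref{est}, $\mathrm{err}_j(t)$ is at most a constant times $1+\|y_j-y_{j+1}\|^2$. For a standard Gaussian $\xi$ we have $\E\e^{\|\xi\|^2/4}=2^{d/2}$. The conditional mean of $\|v-\bar h\|^2$ is therefore at most $4\,\mathrm{err}_j(t)+2d$. Induction over the finitely many rings shows that second moments are bounded on $[0,T]$, and so $\cE<\infty$.

\emph{Divergence of the paths.} Let $\cK=\KL(\bQ\|\bP)$, and apply the chain rule. Time $0$ contributes $H$. By \eqref{wv}, a later refresh contributes $\E_{\bQ}\mathrm{err}_j(t)$. Between rings, the drifts in \eqref{ref} and \eqref{alg} are Lipschitz and differ by $\nabla F(X_t)-\nabla F(y_0)$. By Girsanov's theorem, these intervals contribute at most $\frac14\int_0^T\E_{\bQ}\|X_t-y_0\|^2\dd t$. Hence
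\begin{equation}\label{KE}
\cK\le H+\cE .
\end{equation}
We now bound $\cE$ in terms of $\cK$. Put $\cK'=\cK+3N\e^{-\ell}$ and $b_j=500\ell\lambda_j$. By \eqref{par} and \eqref{ell}, Lemma~\ref{est} applies to every regular refresh.

\emph{Gram terms.} Fix $j<K$. In the variables of Lemma~\ref{fluct}, each $h_i$ is $\sqrt3s_j$-Lipschitz, and so is $g_i$. Thus $\phi=\langle g_i,g_{i'}\rangle$ is $c$-Lipschitz with $c^2=12R_*^2s_j^4$. Its value at time $t^{(K)}$ is $\langle p_i^{(j)},p_{i'}^{(j)}\rangle$. Apply Lemma~\ref{fluct} with $k=K$, $m=\ell\tau/s_j$ and $r=\lambda_j$. Here
\[
\frac{r^2}{8c^2m}=\frac{\lambda_*^2}{96R_*^2\ell\tau s_j}\ge\ell .
\]
Averaging over $i,i'$, and summing over the regular refreshes of level $j$, we get
\[
\frac{24}{b_j\lambda_j}\E_{\bQ}\sum_t\cG\le\frac{24\cdot16\cdot12\,R_*^2\ell^2\tau^2}{500\ell\lambda_*^2}\,\cK'\le\frac{\cK'}{1000\ell}.
\]
Since $K\le\ell$, all levels together contribute at most $\cK'/1000$.

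\emph{Clipping terms.} The function $\psi=\sqrt{s_j}\|y_j-y_{j+1}\|$ is $\sqrt3s_j$-Lipschitz in the same variables, and $\|h_i\|\le\psi$. With $t'=t^{(j+1)}$, we therefore have
\[
\cC\le2\big(\psi(\omega_{t'})-R_j/2\big)_+^2+2\big(|\psi(\omega_t)-\psi(\omega_{t'})|-R_j/2\big)_+^2 .
\]
At time $t'$ both $y_j$ and $y_{j+1}$ are drawn afresh. So under $\bQ$ the variable $\psi(\omega_{t'})$ has the law of $\sqrt3s_j\|\xi\|$. Since $R_*/(2\sqrt3)\ge\sqrt d+\sqrt{2\ell}$, Gaussian concentration gives $\E_{\bQ}(\psi(\omega_{t'})-R_j/2)_+^2\le6s_j^2\e^{-\ell}$.

For the other term, use Lemma~\ref{fluct} with $k=j+1$, $m=2\ell$, $r=R_j/2$ and $c^2=3s_j^2$. Now $r^2/(8c^2m)=R_*^2/(192\ell)\ge\ell$, and so
\[
\frac2{b_j}\E_{\bQ}\sum_t\cC\le\frac4{b_j}\Big(6s_j^2N\e^{-\ell}+192\ell^2s_j^2(\cK+2N\e^{-\ell})\Big)\le\frac{2\ell s_j}{\lambda_*}\cK' .
\]
Since $\sum_{j<K}s_j\le\tau$, all levels together contribute at most $\cK'/(50R_*)\le\cK'/1000$.

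\emph{Discretization.} Under $\bP$, the vector $(X_t-y_0)/\sqrt{s_0}$ is standard Gaussian. The entropy inequality gives $\E_{\bQ}\|X_t-y_0\|^2\le s_0(4\cK+2d)$. As $Ts_0d\le\epsilon/500$, the integral in $\cE$ is at most $4\cK/500+\epsilon/250$.

\emph{Conclusion.} The terms $\e^{-\ell/4}$ of Lemma~\ref{est} contribute at most $\ell N\e^{-\ell/4}$. Adding all contributions gives
\[
\cE\le\frac{\cK}{100}+\frac\epsilon{250}+2\ell N\e^{-\ell/4}.
\]
Insert \eqref{KE} and move $\cE/100$ to the left, which is allowed because $\cE$ is finite. Finally, $\E_{\mathrm{cl}}N=1+T/s_0$, so \eqref{ell} gives $2\ell\e^{-\ell/4}\E_{\mathrm{cl}}N\le2\ell\e^{-3\ell/20}\epsilon\le\epsilon/1000$. The claim follows.
\end{proof}

Given the clock, let $\mu_t$ be the law of $\omega_t$ under $\bQ$, and let $\mu_t^x$ be the law of $X_t$. Put $\cH_t=\KL(\mu_t\|\Pi)$, which is finite by Lemma~\ref{error}. Note that $\cH_0=H$.

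\begin{lemma}\label{diss}
We have $\displaystyle\E_{\mathrm{cl}}\cH_T\le\frac{\ell\kappa}T\big(H+\E_{\mathrm{cl}}\,\cE\big)+\E_{\mathrm{cl}}\,\cE$.
\end{lemma}

\begin{proof}
The chain rule gives
\begin{equation}\label{chain}
\cH_t=H_\nu(\mu_t^x)+\sum_{j=0}^KE_j(t),\qquad
E_j(t)=\E_{\mu_t}\KL\big(\mu_t(\dd\theta_j\mid x,\theta_{>j})\,\|\,\Gamma_j(\dd\theta_j\mid x)\big).
\end{equation}
Between rings, and given $\theta$, the position follows an Ornstein--Uhlenbeck process. Its conditional density is therefore smooth and positive. At such times define
\[
I_t=\E_{\mu_t}\Big\|\nabla_x\log\frac{\mu_t}\Pi\Big\|^2,\qquad \cD_t=\frac12I_t+\sum_{j=0}^K\frac{E_j(t)}{s_j}.
\]

\emph{Step 1: $\cD_t$ controls $\cH_t$.} Since $\E_{\mu_t}[\nabla_x\log\mu_t\mid x]=\nabla\log\mu_t^x$, we have
\[
\nabla\log\frac{\mu_t^x}\nu(x)=\E_{\mu_t}\Big[\nabla_x\log\frac{\mu_t}\Pi\Bigm|x\Big]+\sum_{j=0}^K\E_{\mu_t}\Big[\frac{y_j+w_j-2x}{s_j}\Bigm|x\Big].
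\]
Under $\Gamma_j(\cdot\mid x)$, the vector $(y_j+w_j-2x)/s_j$ has law $\cN(0,2I/s_j)$. Apply \eqref{mean} given $(x,\theta_{>j})$, and then Jensen's inequality. This shows that the $j$th summand has mean square at most $4E_j(t)/s_j$. By the triangle and Cauchy--Schwarz inequalities,
\[
J_\nu(\mu_t^x)\le\Big(\sqrt{I_t}+2\sum_j\sqrt{E_j(t)/s_j}\Big)^2\le(4K+6)\cD_t .
\]
Combining this with LSI, \eqref{chain} and $s_j\le\tau\le\kappa$, we obtain
\begin{equation}\label{HD}
\cH_t\le\kappa(2K+3)\cD_t+\tau\cD_t\le\ell\kappa\,\cD_t .
\end{equation}

\emph{Step 2: evolution of $\cH_t$.} Between rings, the drift of $X_t$ is $\nabla_x\log\Pi+\nabla F(X_t)-\nabla F(y_0)$. The Fokker--Planck equation, applied for each fixed $\theta$, gives
\[
\frac{\dd\cH_t}{\dd t}=-I_t+\E_{\mu_t}\Big\langle\nabla_x\log\frac{\mu_t}\Pi,\nabla F(x)-\nabla F(y_0)\Big\rangle
\le-\frac12I_t+\frac12\E_{\mu_t}\|x-y_0\|^2 .
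\]
This requires no further regularity of $F$. Indeed, for fixed $\theta$, the divergence from $\Pi(\cdot\mid\theta)$ is the divergence from the Gaussian invariant law of \eqref{alg}, plus the mean of $F(x)-\langle\nabla F(y_0),x\rangle$, plus a constant. De Bruijn's identity applies to the first term, and the second is the mean of a function with Lipschitz gradient.

At a ring with mark $k(t)$, the terms $E_j(t-)$ with $j\le k(t)$ in \eqref{chain} are replaced by $E_j(t)$, and the other terms do not change. Levels are refreshed in decreasing order, so convexity gives $E_j(t)\le\E_{\bQ}\mathrm{err}_j(t)$ for $j\le k(t)$. For every $a\in[0,T]$ it follows that
\[
\cH_T+\frac12\int_a^TI_t\,\dd t+\sum_{\text{rings }t\in(a,T]}\ \sum_{j\le k(t)}E_j(t-)\le\cH_a+\cE .
\]

\emph{Step 3: averaging over the clock.} The quantity $E_j(t-)$ depends only on the clock strictly before $t$, and it equals $E_j(t)$ when $t$ is not a ring. Rings with mark at least $j$ have rate $1/s_j$. By the compensation formula for Poisson processes, the double sum has mean $\int_a^T\sum_js_j^{-1}\E_{\mathrm{cl}}E_j(t)\,\dd t$. Therefore
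\begin{equation}\label{int}
\E_{\mathrm{cl}}\cH_T+\int_a^T\E_{\mathrm{cl}}\cD_t\,\dd t\le\E_{\mathrm{cl}}\cH_a+\E_{\mathrm{cl}}\,\cE .
\end{equation}
Taking $a=0$ and using \eqref{HD} gives $\int_0^T\E_{\mathrm{cl}}\cH_t\,\dd t\le\ell\kappa(H+\E_{\mathrm{cl}}\,\cE)$. Now drop the integral in \eqref{int} and average over $a\in[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We may assume $H_\nu(\rho_0)<\infty$. The output law of a round is $\E_{\mathrm{cl}}\mu_T^x$. By convexity and data processing, its divergence from $\nu$ is at most $\E_{\mathrm{cl}}\cH_T$. Since $T=4\ell\kappa$, Lemmas~\ref{error} and~\ref{diss} give
\[
H_\nu(\rho_{k+1})\le\frac14H_\nu(\rho_k)+\frac54\cdot\frac{H_\nu(\rho_k)+\epsilon}{99}\le\frac12H_\nu(\rho_k)+\frac\epsilon4 .
\]
Iterating proves the convergence bound.

The gradients used in a round are of three kinds.
\begin{itemize}
\item A ring with mark $K$ costs at most $2n(K+1)$ gradients, and there are $1+T/\tau$ such rings on average. The total is $O(\ell^2n\kappa/\tau)$.
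\item A regular refresh of level $j$ costs at most $16b_j$ gradients on average, by Lemma~\ref{est}, since each index requires four gradients. The total is at most $\sum_{j<K}16b_jT/s_j=8000\ell\lambda_*KT=O(\ell^5\kappa\tau\sqrt d)$.
\item Any other refresh costs $2n$ gradients. At level $j$ it occurs only if, for $k=j+1$ or $k=K$, the last $2^{k-j}\ell$ refreshes of level $j$ all have marks below $k$. Given the refresh times of level $j$, this has probability at most $(1-2^{j-k})^{2^{k-j}\ell}\le\e^{-\ell}$ for each $k$. The total is at most $4n\e^{-\ell}\sum_jT/s_j\le8n$, by \eqref{ell}.
\end{itemize}
Since $\tau\le\kappa$, the sum has the stated order.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The accuracy follows from Theorem~\ref{upper}. For the chosen $\tau$, we have $n\kappa/\tau\le n+\kappa n^{1/2}d^{1/4}$ and $\tau\sqrt d\le n^{1/2}d^{1/4}+d^{1/2}$. If $d\le n^2$, then $d^{1/2}\le n^{1/2}d^{1/4}$.
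\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appB}

In this appendix $\gamma=1$, and $\rho_0$ is the standard Gaussian law. We leave $L$ free, since rescaling does not change $L/\alpha$. The letter $C$ denotes universal constants.

\subsection{Preparation for the Proof}

We plant a narrow well in the plane. Let $0<r\le1/10$. The unit disc $D$ contains $M\ge1/(4r^2)$ disjoint open discs $D_v$ of radius $r$, with centers $x_v$. Fix a smooth function $\chi:\R^2\to[0,1]$ that is supported in the open unit disc and equals $1$ on the disc of radius $1/2$. Put
\[
\psi_v(x)=a_v\,\chi\Big(\frac{x-x_v}r\Big),\qquad \nu_v=\frac1{10}\e^{\psi_v}\rho_0,
\]
where $a_v>0$ is determined by $\int(\e^{\psi_v}-1)\,\dd\rho_0=9$. The density of $\rho_0$ on $D$ lies between $1/(2\pi\sqrt\e)$ and $1/(2\pi)$. It follows that $(\e^{a_v}-1)r^2/(8\sqrt\e)\le9$, and hence
\begin{equation}\label{well}
a_v\le\Lambda:=\log\frac{120}{r^2},\qquad \nu_v(D_v)-\rho_0(D_v)\ge\frac9{10}-\frac{r^2}2\ge\frac45,\qquad H_{\nu_v}(\rho_0)\le\log10 .
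\end{equation}

\begin{lemma}\label{lsi}
The measure $\nu_v$ satisfies LSI with constant $1/(C\Lambda)$.
\end{lemma}

\begin{proof}
We must show that $\Ent_{\nu_v}(f^2)\le C\Lambda\int\|\nabla f\|^2\dd\nu_v$ for smooth $f$. We use two known inequalities. The first is Rothaus' lemma \citep[Lemma 5.1.4]{BGL14}: for every probability measure $\mu$ and constant $a$,
\[
\Ent_\mu((g+a)^2)\le\Ent_\mu(g^2)+2\int g^2\dd\mu .
\]
The second is the planar Sobolev inequality $\|g\|_{L^p(D)}\le C\sqrt p\,\|g\|_{H^1(D)}$ for all $p\ge2$ \citep{Tru67}.

Let $g=f-\int f\,\dd\rho_0$, and scale $f$ so that $\int\|\nabla g\|^2\dd\rho_0=1/\Lambda$. The Gaussian Poincar\'e inequality gives $\int g^2\dd\rho_0\le1/\Lambda\le1$. Hence $\|g\|_{H^1(D)}^2\le C/\Lambda$, and the Sobolev inequality with $p=4\Lambda$ gives $\|g^4\|_{L^\Lambda(D)}\le C$. For the conjugate exponent $\Lambda'=\Lambda/(\Lambda-1)$, the bound $\psi_v\le\Lambda$ gives
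\[
\int_D\e^{\Lambda'\psi_v}\dd x\le\e^{\Lambda'}\int_D\e^{\psi_v}\dd x\le C .
\]
By H\"older's inequality, $\int_Dg^4\,\dd\nu_v\le C$.

Let $\Phi(z)=z\log z+z+1$, so that $0\le\Phi(z)\le z^2+1$ for $z\ge0$. Rothaus' lemma and the bound $\Ent_\mu(g^2)\le\int(g^2\log g^2-g^2+1)\,\dd\mu$ give $\Ent_{\nu_v}(f^2)\le\int\Phi(g^2)\,\dd\nu_v$. The integral over $D$ is at most $C$. Outside $D$ we have $\nu_v\le\rho_0$, and the Gaussian LSI gives
\[
\int\Phi(g^2)\,\dd\rho_0=\Ent_{\rho_0}(g^2)+\Phi\Big(\int g^2\dd\rho_0\Big)\le\frac2\Lambda+2 .
\]
Thus $\Ent_{\nu_v}(f^2)\le C=C\Lambda\int\|\nabla f\|^2\dd\rho_0$. Finally, $\rho_0\le10\nu_v$.
\end{proof}

For $d>2$, we let $\psi_v$ depend on the first two coordinates and replace $D_v$ by $D_v\times\R^{d-2}$. Then \eqref{well} is unchanged, and Lemma~\ref{lsi} still holds by tensorization.

\subsection{Main Proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
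Let $q$ be the supremum, over admissible instances, of the expected number of queries.

\emph{Step 1: $q\ge2n/5$.} If every $f_i$ equals $\|x\|^2/2$, the target is $\rho_0$. On this instance, some index is queried with probability at most $q/n$. Subtract $2n$ times the first coordinate from that component. The target becomes $\cN((2,0,\dots,0),I)$, which is at TV distance more than $3/5$ from $\rho_0$. Both instances have $L=\alpha=1$ and $H_\nu(\rho_0)\le2$. The two output laws are within $q/n$ in TV, so $q/n\ge3/5-1/5$.

\emph{Step 2: the instances.} An algorithm for one component yields an algorithm for two components with twice as many queries, so we may assume $n\ge2$. Let $n'=2\lfloor n/2\rfloor$ and $k=\lceil\sqrt{n'}/4\rceil\le n'/2$. For a table of signs $(\sigma_{iv})\in\{\pm1\}^{n'\times M}$, completed by a zero row if $n$ is odd, define
\[
f_i(x)=\frac{\|x\|^2}2-\frac n{2k}\sum_{v=1}^M\sigma_{iv}\psi_v(x).
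\]
In the \emph{null experiment}, the columns are independent and uniform among sign vectors with sum $0$. The target is then $\rho_0$. In \emph{experiment $v$}, column $v$ is instead uniform among sign vectors with sum $2k$. The target is then $\nu_v$.

The wells have disjoint supports, so every $f_i$ is $L$-smooth with $L=C\sqrt n\,\Lambda/r^2$. By Lemma~\ref{lsi}, all these instances satisfy our assumptions with common constants such that
\begin{equation}\label{cond}
L/\alpha\le C_1\sqrt n\,\Lambda^2/r^2,
\end{equation}
where $C_1\ge1$ is universal. Suppose for now that the right side is at most $\kappa$.

\emph{Step 3: $q\ge nM/400$.} The answer to a query $(i,x)$ depends on at most one entry of the table, namely $\sigma_{iv}$ if $x\in D_v$. We say that this entry is read. Choose a column $v$ in which at most $q/M$ entries are read on average in the null experiment. By exchangeability, its entries, in the order in which they are first read, are draws without replacement from an urn of $n'$ signs. The urn has $n'/2$ positive signs in the null experiment and $n'/2+k$ in experiment $v$.

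Let $m=\lfloor n'/100\rfloor$. We claim that the laws of the first $m$ draws are within $1/10$ in TV. This is trivial if $m=0$. Otherwise $n'\ge100$ and $k\le0.35\sqrt{n'}$. After any history of fewer than $m$ draws, let $\pi_0$ and $\pi_1$ be the probabilities of a positive sign in the two experiments. Then $\pi_0\in[0.49,0.51]$ and $|\pi_1-\pi_0|\le k/(0.99n')$. The conditional KL-divergence is at most
\[
\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac1{n'} .
\]
The chain rule and Pinsker's inequality prove the claim.

Couple the two experiments by using the same internal randomness, the same other columns, and an optimal coupling of the first $m$ draws. The outputs agree unless these draws differ or the null run reads more than $m$ entries of column $v$. The two output laws are therefore within $1/10+q/(M(m+1))$ in TV. By \eqref{well} and the accuracy of the algorithm, their distance is at least $4/5-1/5$. Hence $q\ge M(m+1)/2\ge nM/400$.

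\emph{Step 4: the radius.} Define $r$ by
\[
r^{-2}=\frac{\kappa}{49C_1\sqrt n\log^2(2\kappa)} .
\]
If $r\le1/10$, then $\Lambda\le\log(120\kappa)\le7\log(2\kappa)$, so the right side of \eqref{cond} is at most $\kappa$. Step~3 gives $q\ge n/(1600r^2)=\Omega(\kappa\sqrt n/\log^2(2\kappa))$. If $r>1/10$, then $\kappa\sqrt n/\log^2(2\kappa)=O(n)$. In both cases, combining with Step~1 proves the theorem. All the instances used satisfy $H_\nu(\rho_0)\le3$.
\end{proof}

\section{Proof of Theorem \ref{opt}}\label{appC}

We use the reduction from optimization to sampling of \citet[Appendix C]{KS22}. Smoothness gives $\|\nabla F(x)\|^2\le2L(F(x)-F^*)$. Hence, for all $x$ and $x'$,
\[
F(x')-F^*\le F(x)-F^*+\frac{\|\nabla F(x)\|^2}{2L}+L\|x'-x\|^2\le2(F(x)-F^*)+L\|x'-x\|^2 .
\]
Let $\rho$ be the output law, and integrate this inequality against an optimal coupling of $x\sim\nu$ and $x'\sim\rho$. LSI implies Talagrand's inequality $W_2^2(\rho,\nu)\le2H_\nu(\rho)/\alpha$ for the $2$-Wasserstein distance \citep{OV00}. Therefore
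\[
\E_\rho F-F^*\le2(\E_\nu F-F^*)+\frac{2L}\alpha H_\nu(\rho)\le\frac\epsilon2+\frac\epsilon2 .
\]
The gradient complexity is that of Corollary~\ref{cor}. \qed

\end{document}
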